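# A Spectral Dichotomy and Sharp Breakdown Thresholds for the Lie-algebraic Correspondence Between Quantum Risk-sensitive Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the range of validity of the Lie-algebraic correspondence by which Vladimirov, Petersen and James represent time-ordered risk-sensitive costs of open quantum harmonic oscillators as quadratic-exponential functionals. We consider a stable oscillator with a complex quadratic running cost, and assume that the time-ordered cost stays finite in a pure Gaussian nominal state. If an associated complex symplectic kernel has no negative eigenvalue, the correspondence holds as an equality of self-adjoint operators. Otherwise, the time-ordered exponential, defined on finite-particle vectors, has a dense graph, and the cost majorises no nonzero positive observable. Negative eigenvalues are excluded by a total variation bound with the constant $\pi/4$ or, for running costs in the current system variables, by a gain below $1$. A family of stable one-mode amplifiers with indefinite weights violates the correspondence from an explicit time onwards and shows that neither constant can be increased. A constant real weight excludes this breakdown for all stable oscillators if and only if it is semi-definite.

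## 1 Introduction

Open quantum harmonic oscillators (OQHOs) are the linear models of the Hudson–Parthasarathy calculus [1], and two kinds of risk-sensitive cost are used for them. The criterion of James [2] is the mean square of a time-ordered exponential (TOE) $R(t)$ and has convenient evolution equations. The quadratic-exponential functional (QEF) [3] is an exponential moment of a single observable, which makes it suitable for tail bounds and robustness estimates [3, 4].

In order to transfer these properties between the criteria, Vladimirov, Petersen and James [5] extended the symplectic factorizations of [6] to continuous time. Their main theorem [5, Section 6] states that, for an arbitrary complex quadratic running cost, $R(t)^\dagger R(t)$ is the exponential of a self-adjoint quadratic function of the system variables. This generality is relevant, since the running cost which reproduces a given QEF need not be positive [4]. The derivation is algebraic and does not address operator domains or the existence of the logarithms involved. To our knowledge, the later work on the QEF, such as [7, 8], does not return to these questions.

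The closest rigorous results concern finitely many modes. Contractive quadratic evolutions belong to the oscillator semigroup [9, 10], whose polar decomposition is studied in [11, 12]. Aleman and Viola [13] construct closed unbounded solution operators for time-invariant generators with a supersymmetric structure. A logarithm of a TOE is known to exist when the integrated norm of the generator is below $2$ in a Banach algebra [14, Theorem 2.3], or below $\pi$ for Hilbert space operators [15, 16].

The present paper finds exactly when the correspondence holds for a stable OQHO, provided the cost stays finite in a pure Gaussian nominal state. The criterion is that the complex symplectic kernel $T_t$ of [5] has no negative eigenvalue (Theorem 5.1). When it has one, no other observable can replace the quadratic exponential, because every pure state is then a limit of states whose costs tend to zero. The $L^2$ form of Hardy's uncertainty principle [17] is a one-mode case of this dichotomy; see [18, 19] for other symplectic extensions of that principle.

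We then obtain lower bounds for the breakdown (Theorem 6.1) and a counterexample to the theorem of [5] which shows that their constants are optimal (Theorem 7.1). For semi-definite running costs, including those of [2], the correspondence is confirmed for as long as the nominal cost stays finite, in line with the finite-mode results above. No indefinite constant weight has this property for all stable OQHOs (Theorem 8.1).

The material is arranged as follows. Section 2 specifies the systems and costs. Section 3 constructs logarithms of the symplectic kernels. Section 4 solves the evolution equation for the TOE. Section 5 establishes the dichotomy. Section 6 provides the lower bounds. Section 7 presents the counterexample. Section 8 discusses constant weights, and Section 9 concludes.

## 2 Open quantum harmonic oscillators and risk-sensitive costs

We consider an OQHO with a vector $X$ of $n$ system variables, driven by a vector $W$ of $m$ quantum Wiener processes:
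$$
[X,X^{\rm T}]=2i\Theta,\qquad dX=AX\,dt+B\,dW,\qquad A\Theta+\Theta A^{\rm T}+BJB^{\rm T}=0. \tag{2.1}
$$
The matrices are real, $\Theta$ is antisymmetric and nonsingular, and $dW\,dW^{\rm T}=(I+iJ)dt$ with $J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$. The OQHO is assumed to be *stable*, that is, $A$ is Hurwitz. The two-point commutators are
$$
[X(\sigma),X(\tau)^{\rm T}]=2i\Lambda(\sigma-\tau),\qquad \Lambda(\tau)=-\Lambda(-\tau)^{\rm T}=e^{\tau A}\Theta\quad(\tau\ge0).
$$
We put $\ell:=\sup_\tau\|\Lambda(\tau)\|$, where matrices carry the operator norm.

The *nominal state* $\Omega$ is the tensor product of a zero-mean pure Gaussian initial state and the field vacuum. The system-field space $\mathfrak H$ is then a Fock space with vacuum $\Omega$ and number operator $\mathsf n$. Let $\mathcal K_+$ and $\mathcal K_-$ be its spaces of annihilation and creation operators, with the one-particle norms. The Hilbert space $\mathcal K:=\mathcal K_+\oplus\mathcal K_-$ carries the indefinite form
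$$
h(\xi,\eta):=[\eta,\xi^\dagger]=\langle\xi,\mathcal J\eta\rangle,\qquad \mathcal J:=I\oplus(-I).
$$
Each $X_j(\cdot)$ is a bounded continuous $\mathcal K$-valued function. We denote by $\mathfrak D$ the dense span of the finite-particle vectors $\xi_1\cdots\xi_k\Omega$ with $k\ge0$ and $\xi_j\in\mathcal K$. Two standard properties of Fock spaces [20] will be used.

**(F1)** $\|\xi_1\cdots\xi_ku\|\le2^{k/2}\|\xi_1\|\cdots\|\xi_k\|\,\|(\mathsf n+k)^{k/2}u\|$.

**(F2)** Let $\Gamma:\mathcal K_+\to\mathcal K_-$ be a Hilbert–Schmidt operator with $\|\Gamma\|<1$ whose graph consists of commuting operators. The vectors annihilated by this graph are the multiples of a Gaussian vector $g_\Gamma$, normalised by $\langle\Omega,g_\Gamma\rangle=1$. The vectors $\xi_1\cdots\xi_kg_\Gamma$ span a dense subspace. For $r^2\|\Gamma\|<1$, the vector $r^{\mathsf n}g_\Gamma=g_{r^2\Gamma}$ depends holomorphically on $\Gamma$.

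Let $\mathcal M_n$ be the space of $\mathbb C^{n\times n}$-valued measures $Q$ on $\mathbb R_+^2$ with finite total variation $\|Q\|$. As in [5], $\mathcal C_n$ consists of the symmetric measures, $Q(C\times D)=Q(D\times C)^{\rm T}$, and $\mathcal R_n$ of the real symmetric ones. For $Q\in\mathcal C_n$, let
$$
\phi_Q:=\int X(\sigma)^{\rm T}Q(d\sigma\times d\tau)X(\tau).
$$
This operator is taken on its maximal domain, as the adjoint of $\phi_{\overline Q}|_{\mathfrak D}$. It is self-adjoint for $Q\in\mathcal R_n$ (see Lemma 4.2).

A *driver* is a measurable family $F_s\in\mathcal C_n$ with locally integrable $\|F_s\|$. It incorporates the risk-sensitivity parameter. A *constant weight* $\Pi$ means the driver $F_s=\Pi\delta_{(s,s)}$, for which $\phi_{F_s}=X(s)^{\rm T}\Pi X(s)$. The TOE $R(t)$ maps $u(0)$ to $u(t)$ along the absolutely continuous solutions of
$$
\dot u(s)=\tfrac12\phi_{F_s}u(s)\quad\text{for almost all }s. \tag{2.2}
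$$
We call the driver *admissible* on $[0,t]$ if (2.2) has a solution on this interval with $u(0)=\Omega$. This expresses finiteness of the nominal cost up to time $t$. Lemma 4.1 will show that $R(t)$ is then well defined on $\mathfrak D$, which we take as its domain. The TOE-based cost of a unit vector $u\in\mathfrak D$ is
$$
E_t(u):=\|R(t)u\|^2 .
$$

The kernel $\Lambda Q$ acts on the space $C_b$ of bounded continuous functions $f:\mathbb R_+\to\mathbb C^n$ by $(\Lambda Qf)(v)=\int\Lambda(v-\sigma)Q(d\sigma\times d\tau)f(\tau)$. The complex symplectic kernels of [5] are given by
$$
\dot S_t=2i\Lambda F_tS_t,\qquad S_0=I,\qquad T_t:=\overline S_t^{\,-1}S_t. \tag{2.3}
$$
The theorem of [5] asserts that, for any driver, there are $G_t\in\mathcal C_n$ and $N_t\in\mathcal R_n$, starting from zero, with
$$
e^{4i\Lambda G_t}=S_t,\qquad e^{4i\Lambda N_t}=T_t,\qquad R(t)^\dagger R(t)=e^{\phi_{N_t}}. \tag{2.4}
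$$
We call a time $t$ *singular* if $T_t$ has an eigenvalue in $(-\infty,0)$, and *regular* otherwise.

## 3 Complex symplectic kernels and their logarithms

For $Q\in\mathcal M_n$, define $\iota:\mathcal K\to C_b$ and $\jmath_Q:C_b\to\mathcal K$ by
$$
(\iota\xi)(\tau):=[X(\tau),\xi],\qquad \jmath_Qf:=2\int X(\sigma)^{\rm T}Q(d\sigma\times d\tau)f(\tau).
$$
Then $\iota\jmath_Q=4i\Lambda Q$, while $L_Q:=\jmath_Q\iota$ is a trace-class operator on $\mathcal K$. Hence these two operators have the same nonzero eigenvalues, with the same geometric multiplicities. For symmetric $Q$, we have $L_Q\xi=[\phi_Q,\xi]$. In general,
$$
h(\xi,L_Q\eta)=-2\int(\iota\xi)(\sigma)^*Q(d\sigma\times d\tau)(\iota\eta)(\tau). \tag{3.1}
$$

The product
$$
(Q_1\circ Q_2)(C\times D):=4i\int Q_1(C\times d\sigma)\Lambda(\sigma-\tau)Q_2(d\tau\times D)
$$
makes $\mathcal M_n$ a Banach algebra with the norm $4\ell\|\cdot\|$. Let $\mathfrak A$ be obtained by adjoining a unit. Both $Q\mapsto4i\Lambda Q$ and $Q\mapsto L_Q$ extend to unital homomorphisms of $\mathfrak A$.

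The algebra has two antilinear involutions, $Q^\sharp(C\times D):=Q(D\times C)^*$ and $Q^\flat:=-\overline Q$. The first reverses products, and the second preserves them. For operators on $\mathcal K$, they correspond to
$$
Y^\sharp:=\mathcal JY^*\mathcal J,\qquad Y^\flat\xi:=(Y\xi^\dagger)^\dagger.
$$
For operators on $C_b$, the involution $\flat$ corresponds to complex conjugation.

Let $\mathfrak s_t\in\mathfrak A$ be the Dyson series solving $\mathfrak s_t=1+\frac12\int_0^tF_s\circ\mathfrak s_s\,ds$, with setwise integrals. Symmetry of $F_s$ means that $F_s^\sharp=-F_s^\flat$, whence $\mathfrak s_t^\sharp=(\mathfrak s_t^\flat)^{-1}$. Therefore, $\mathfrak t_t:=\mathfrak s_t^\sharp\circ\mathfrak s_t$ satisfies
$$
\mathfrak t_t^\sharp=\mathfrak t_t,\qquad \mathfrak t_t^\flat=\mathfrak t_t^{-1}. \tag{3.2}
$$
The images of $\mathfrak s_t,\mathfrak t_t$ on $C_b$ are $S_t,T_t$. Their images $\mathcal S_t,\mathcal T_t$ on $\mathcal K$ are invertible, differ from $I$ by trace-class operators, preserve commutators, and satisfy
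$$
\dot{\mathcal S}_t=\tfrac12L_{F_t}\mathcal S_t,\qquad \dot{\mathcal T}_t=\mathcal S_t^\sharp L_{\operatorname{Re}F_t}\mathcal S_t,\qquad (\mathcal S_t\xi)^\dagger=\mathcal S_t\mathcal T_t^{-1}\xi^\dagger. \tag{3.3}
$$
The operators $T_t$ and $\mathcal T_t$ have the same negative eigenvalues. By (3.2), for $\lambda>0$,
$$
\mathcal T_t\xi=-\lambda\xi\quad\Longrightarrow\quad \mathcal T_t\xi^\dagger=-\lambda^{-1}\xi^\dagger. \tag{3.4}
$$

**Lemma 3.1.** *At a regular time $t$, the principal logarithm $N_t:=\log\mathfrak t_t$ exists in $\mathfrak A$ and belongs to $\mathcal R_n$. In particular, $e^{4i\Lambda N_t}=T_t$ and $L_{N_t}=\log\mathcal T_t$. If all $F_s$ with $s\le t$ are supported in $[0,t]^2$, then so is $N_t$.*

*Proof.* Write $\mathfrak t_t=1+Q$. With a bounded operator $Y$ on $\mathcal K$, associate the finite measure
$$
Q_Y(C\times D):=2\int Q(C\times d\sigma)\,[X(\sigma),(YX(\tau))^{\rm T}]\,Q(d\tau\times D).
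$$
The definitions give $Q_I=Q\circ Q$, $Q\circ Q_Y=Q_{L_QY}$ and $Q_Y\circ Q=Q_{YL_Q}$. Hence, if $z\ne0$ and $Y=(z-L_Q)^{-1}$ exists, then $z^{-1}+z^{-2}(Q+Q_Y)$ is the inverse of $z-Q$ in $\mathfrak A$.

The spectrum of $\mathfrak t_t$ therefore avoids $(-\infty,0]$, and the holomorphic calculus defines $N_t\in\mathcal M_n$. From (3.2), $N_t^\sharp=N_t=-N_t^\flat$, so that $N_t$ is real and symmetric. All these operations preserve the property of being supported in $[0,t]^2$. ∎

## 4 Time-ordered exponentials on Gaussian vectors

Since $\mathcal T_s^\sharp=\mathcal T_s$, the decomposition $\mathcal K=\mathcal K_+\oplus\mathcal K_-$ gives
$$
\mathcal T_s=\begin{bmatrix}P_s&Y_s\\-Y_s^*&D_s\end{bmatrix},\qquad P_s=P_s^*,\quad D_s=D_s^*. \tag{4.1}
$$
The first block determines the nominal cost.

**Lemma 4.1.** *Solutions of (2.2) are determined by their initial values. The driver is admissible on $[0,t]$ if and only if $P_s>0$ for all $s\in[0,t]$. In this case, $R(s)$ is defined on $\mathfrak D$, the vector $R(s)\Omega$ is a nonzero multiple of a Gaussian vector, and*
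$$
\|R(s)\Omega\|^2=(\det P_s)^{-1/2},\qquad R(s)\xi u=(\mathcal S_s\xi)R(s)u\quad(\xi\in\mathcal K,\ u\in\mathfrak D). \tag{4.2}
$$

*Proof.* Suppose $P_s>0$ on $[0,t]$. Let $U_s,V_s$ be the two components of $\mathcal S_s|_{\mathcal K_+}$, so that $P_s=U_s^*U_s-V_s^*V_s$. Then $U_s$ is injective, and hence invertible, because $U_s-I$ is compact. Thus $\mathcal S_s\mathcal K_+$ is the graph of the trace-class operator $\Gamma_s=V_sU_s^{-1}$, and $\|\Gamma_s\|<1$. Its elements commute, so (F2) applies.

Put $g_s:=g_{\Gamma_s}$. Differentiation of $(\mathcal S_s\xi)g_s=0$ for $\xi\in\mathcal K_+$ gives
$$
(\mathcal S_s\xi)\big(\dot g_s-\tfrac12\phi_{F_s}g_s\big)=0.
$$
Hence $\dot g_s-\frac12\phi_{F_s}g_s=c_sg_s$, where $c_s=-\frac12\langle\Omega,\phi_{F_s}g_s\rangle$ is integrable. It follows that $\Omega_s:=\exp(-\int_0^sc)\,g_s$ solves (2.2). By the Leibniz rule, so does $(\mathcal S_s\xi_1)\cdots(\mathcal S_s\xi_k)\Omega_s$. These differentiations are justified by (F1), since $r^{\mathsf n}g_s$ is absolutely continuous for some $r>1$.

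To find the norm, take an orthonormal basis $(e_j)$ of $\mathcal K_+$. The operators $b_j:=\mathcal S_sP_s^{-1/2}e_j$ form an $h$-orthonormal basis of the annihilators of $\Omega_s$. Expectations in the normalised state $\Omega_s$ therefore satisfy $\mathbf E(\xi\eta)=\sum_j[\xi,b_j^\dagger][b_j,\eta]$. Together with (3.1) and (3.3), this yields
$$
\frac d{ds}\ln\|\Omega_s\|^2=\mathbf E\phi_{\operatorname{Re}F_s}=-\frac12\sum_jh(b_j,L_{\operatorname{Re}F_s}b_j)=-\frac12\operatorname{Tr}(P_s^{-1}\dot P_s).
$$
Thus the solutions just constructed satisfy (4.2).

For uniqueness, let a solution $u$ vanish at $s_0$. If $\int_{s_0}^{s_1}\|F_s\|ds$ is below a fixed positive constant, the reversed driver $\overline F_{s_1-s}$ has $\|\mathcal T-I\|<1$, and the construction above applies to it. It provides solutions of $\dot v=-\frac12\phi_{\overline F_s}v$ on $[s_0,s_1]$, with values in the domain of $\mathsf n$ and with arbitrary $v(s_1)\in\mathfrak D$. Since $\langle v,u\rangle$ is constant, $u(s_1)=0$. Iteration proves uniqueness.

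Finally, suppose $P_s$ first loses positive definiteness at $s_*\le t$. Then $\det P_s\to0$ as $s\uparrow s_*$. The solution starting from $\Omega$ is unbounded by (4.2), so the driver is not admissible. ∎

The next lemma passes from the algebraic intertwining in (4.2) to spectral projections.

**Lemma 4.2.** *Let the driver be admissible on $[0,t]$, and let $\mathcal G$ be the closure of the graph of $R(t)$ in $\mathfrak H\oplus\mathfrak H$. Suppose the operators*
$$
H=\int\xi_\omega\eta_\omega\,\mu(d\omega),\qquad H'=\int(\mathcal S_t\xi_\omega)(\mathcal S_t\eta_\omega)\,\mu(d\omega)
$$
*are symmetric, where $\mu$ is a finite measure and $\xi,\eta$ are bounded measurable $\mathcal K$-valued functions. Then $H,H'$ are essentially self-adjoint on $\mathfrak D$, and $\mathcal G$ is invariant under $f(H)\oplus f(H')$ for every bounded Borel function $f$.*

*Proof.* By (F1) and the inequality $x^k\le k!\,r^x(\ln r)^{-k}$, there is a constant $c$ such that, for $r>1$,
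$$
\|H^kv\|\le c^k\|(\mathsf n+2k)^kv\|\le k!\,(cr^2/\ln r)^k\,\|r^{\mathsf n}v\|, \tag{4.3}
$$
and likewise for $H'$. Essential self-adjointness, which does not require admissibility, follows from Nelson's analytic vector theorem [21, Theorem X.39].

By (F2), a single $r>1$ can be chosen so that the domain of $r^{\mathsf n}$ contains both $\mathfrak D$ and $R(t)\mathfrak D$. For $u\in\mathfrak D$, (4.2) shows that $(H^ku,H'^kR(t)u)$ is an integral of elements of the graph, and hence lies in $\mathcal G$. By (4.3), the series for $(e^{i\tau H}u,e^{i\tau H'}R(t)u)$ converges for $|\tau|\le\tau_0$, where $\tau_0>0$ does not depend on $u$.

Thus $\mathcal G$ is invariant under $e^{i\tau H}\oplus e^{i\tau H'}$ for small $|\tau|$, and therefore for all real $\tau$. The orthogonal projection onto $\mathcal G$ commutes with this group and with every bounded Borel function of its generator. ∎

## 5 A dichotomy for the Lie-algebraic correspondence

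We can now decide when the last equality in (2.4) holds. The answer depends only on the kernel at the terminal time, so earlier times are allowed to be singular.

**Theorem 5.1.** *Suppose the OQHO is stable and the driver is admissible on $[0,t]$.*

*(a) If $t$ is regular, then $R(t)$ is closable. Its closure is $\widehat R=Ue^{\phi_{N_t}/2}$, where $U$ is unitary and $N_t$ is given by Lemma 3.1. In particular, $\widehat R^\dagger\widehat R=e^{\phi_{N_t}}$.*

*(b) If $t$ is singular, then the graph of $R(t)$ is dense in $\mathfrak H\oplus\mathfrak H$.*

*Proof.* We omit the argument $t$ and prove (a) in four steps.

*Step 1: positivity along the fractional powers.* Since $P>0$, for $\lambda\ge0$ we can form the self-adjoint Schur complement of $\lambda+\mathcal T$:
$$
\Delta(\lambda):=\lambda+D+Y^*(\lambda+P)^{-1}Y. \tag{5.1}
$$
It is positive for large $\lambda$ and, by regularity, invertible for all $\lambda\ge0$. Continuity implies that $\Delta(\lambda)>0$ for all $\lambda\ge0$. Block inversion now gives
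$$
\big((\lambda+\mathcal T)^{-1}\big)_{++}=(\lambda+P)^{-1}-(\lambda+P)^{-1}Y\Delta(\lambda)^{-1}Y^*(\lambda+P)^{-1}\le(\lambda+P)^{-1}.
$$
We substitute this into
$$
\mathcal T^\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\lambda^{\alpha-1}\big(I-\lambda(\lambda+\mathcal T)^{-1}\big)d\lambda,\qquad0<\alpha<1,
$$
and obtain $(\mathcal T^\alpha)_{++}\ge P^\alpha>0$. This also holds for $\alpha=0,1$.

*Step 2: the domain of the quadratic exponential.* Consider the driver which is identically equal to $N$ on $0\le\alpha\le1$. Its operators are $\mathcal S'_\alpha=\mathcal T^{\alpha/2}$ and $\mathcal T'_\alpha=\mathcal T^\alpha$. It is admissible by Step 1 and Lemma 4.1. Let $R'$ be its TOE at $\alpha=1$.

If $E$ is the spectral projection of $\phi_N$ for a bounded interval, then (2.2) gives $ER'u=e^{\phi_N/2}Eu$ for $u\in\mathfrak D$. Letting $E\uparrow I$, we find that $\mathfrak D$ lies in the domain of $e^{\phi_N/2}$ and $R'=e^{\phi_N/2}|_{\mathfrak D}$.

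*Step 3: the cost depends only on $\mathcal T$.* By (3.3) and (4.2), the form $\mathfrak q(u,v):=\langle Ru,Rv\rangle$ satisfies
$$
\mathfrak q(\xi u,v)=\mathfrak q\big(u,(\mathcal T^{-1}\xi^\dagger)v\big),\qquad \mathfrak q(\Omega,\Omega)=(\det P)^{-1/2}. \tag{5.2}
$$
These relations determine $\mathfrak q$. Indeed, they reduce its values to those of the form $\mathfrak q(\Omega,\eta_1\cdots\eta_k\Omega)$, which vanish when $\eta_1\in\mathcal T^{-1}\mathcal K_-$. Invertibility of $P$ gives $\mathcal K=\mathcal K_++\mathcal T^{-1}\mathcal K_-$, so we may assume $\eta_1\in\mathcal K_+$. Commuting $\eta_1$ to the right then gives zero if $k=1$, and lowers $k$ by two otherwise.

The form associated with $R'$ satisfies the same relations. Hence $\|Ru\|=\|e^{\phi_N/2}u\|$ for all $u\in\mathfrak D$.

*Step 4: $\mathfrak D$ is a core.* The variables $X_\alpha:=\mathcal S'_\alpha X$ satisfy $\partial_\alpha X_\alpha=-2i\Lambda NX_\alpha$. The two terms in the derivative of $\int X_\alpha^{\rm T}NX_\alpha$ cancel, because $N$ is symmetric and $\Lambda$ is antisymmetric. Thus Lemma 4.2 applies to $R'$ with $H=H'=\phi_N$.

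Suppose $(v,e^{\phi_N/2}v)$ is orthogonal to the graph of $R'$. By that lemma, it is also orthogonal to $(Eu,Ee^{\phi_N/2}u)$ for all $u\in\mathfrak D$ and all $E$ as in Step 2. Therefore, $(I+e^{\phi_N})Ev=0$, and so $v=0$.

Consequently, $\mathfrak D$ is a core for $e^{\phi_N/2}$. The isometry $e^{\phi_N/2}u\mapsto Ru$ has a dense domain and, by (F2), a dense range. It extends to a unitary operator $U$, which proves (a).

To prove (b), let $\mathcal T\xi=-\lambda\xi$ with $\lambda>0$ and $\xi\ne0$, and put $\eta:=\mathcal S\xi$. By (3.3) and (3.4), $\mathcal S\xi^\dagger=-\lambda^{-1}\eta^\dagger$. Lemma 4.2 therefore applies to
$$
H=\xi\xi^\dagger+\xi^\dagger\xi\ge0,\qquad H'=-\lambda^{-1}(\eta\eta^\dagger+\eta^\dagger\eta)\le0.
$$
Writing $\xi=x+iy$ with self-adjoint $x,y\in\mathcal K$, we have $H=2(x^2+y^2)$. A nonzero self-adjoint element of $\mathcal K$ is a multiple of a position operator and has no eigenvectors. Hence $\ker H=\{0\}$.

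If $f$ is the indicator of $(0,\infty)$, it follows that $f(H)\oplus f(H')=I\oplus0$. Thus $\mathcal G$ contains $(u,0)$, and also $(0,Ru)$, for every $u\in\mathfrak D$. Since both $\mathfrak D$ and $R\mathfrak D$ are dense, $\mathcal G=\mathfrak H\oplus\mathfrak H$. ∎

Part (b) excludes every representation of the cost by an observable, and even every lower bound of this kind.

**Corollary 5.2.** *Let the driver be admissible on $[0,t]$, with $t$ singular. If a self-adjoint operator $Z\ge0$ satisfies $\|Z^{1/2}u\|^2\le E_t(u)$ for all unit vectors $u\in\mathfrak D$, then $Z=0$.*

*Proof.* For any $v\in\mathfrak H$, there are $u_k\in\mathfrak D$ with $u_k\to v$ and $R(t)u_k\to0$. Then $Z^{1/2}u_k\to0$. Since $Z^{1/2}$ is closed, $Z^{1/2}v=0$. ∎

For illustration, let $R=e^{-bp^2/2}e^{aq^2/2}$, where $(q,p)$ is an initial position-momentum pair and $a,b>0$. This is a TOE whose driver is admissible for a sufficiently squeezed $\Omega$. On the span of $q,p$, the operator $\mathcal T$ has determinant $1$ and trace $2-4ab$. By Theorem 5.1, $R^\dagger$ has the trivial domain exactly when $ab\ge1$. This recovers the result of [17] that, for $ab\ge1$, no nonzero function lies in the domains of both $e^{aq^2/2}$ and $e^{bp^2/2}$.

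## 6 Lower bounds for the breakdown time

The following conditions can be checked without solving (2.3), and they do not involve the nominal state. A measure $Q\in\mathcal R_n$ is called positive (or negative) semi-definite if $\int f(\sigma)^*Q(d\sigma\times d\tau)f(\tau)$ is nonnegative (or nonpositive) for all $f\in C_b$.

**Theorem 6.1.** *For a stable OQHO, each of the following conditions implies that $t$ is regular.*

*(i) The measures $\operatorname{Re}F_s$, $s\le t$, are all positive semi-definite or all negative semi-definite.*

*(ii) $\displaystyle\ell\int_0^t\|F_s\|\,ds<\frac\pi4$.*

*(iii) $F_s=C^{\rm T}M_sC\,\delta_{(s,s)}$, where $C$ is a real matrix, $M_s$ is complex symmetric with $\|M_s\|\le1$, and*
$$
\kappa:=2\sup_{\omega\in\mathbb R}\|C(i\omega I-A)^{-1}\Theta C^{\rm T}\|<1.
$$

*Proof.* Suppose that $-\lambda<0$ is an eigenvalue of $T_t$, and hence of $\mathcal T_t$.

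Under (i), the Hermitian form $h(\xi,(I-\mathcal T_t)\xi)$ is semi-definite by (3.1) and (3.3). For an eigenvector $\xi$, (3.4) shows that its values at $\xi$ and $\xi^\dagger$ are $(1+\lambda)h(\xi,\xi)$ and $-(1+\lambda^{-1})h(\xi,\xi)$. Both must vanish. Semi-definiteness then forces $(I-\mathcal T_t)\xi=0$, a contradiction.

For (ii) and (iii), take an eigenfunction $x_0\in C_b$ of $T_t$, and put $x_s:=S_sx_0$ and $y_s:=\overline S_sx_0$. Then
$$
\dot x_s=2i\Lambda F_sx_s,\qquad \dot y_s=-2i\Lambda\overline F_sy_s,\qquad y_0=x_0,\qquad x_t=-\lambda y_t.
$$
The linear map $\mathcal O(x,y):=(\sqrt\lambda(x-y),\,x+\lambda y)$ satisfies
$$
|\mathcal O(x,y)|^2=(1+\lambda)(|x|^2+\lambda|y|^2).
$$
Hence, for any complex matrix $M$ with $\|M\|\le1$,
$$
|\mathcal O(iMx,-i\overline My)|\le|\mathcal O(x,y)|. \tag{6.1}
$$
The functions $(U_s,V_s):=\mathcal O(x_s,y_s)$ satisfy $U_0=0$ and $V_t=0$. They are never both identically zero, since $S_s$ is invertible.

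For (ii), write $F_s=M_s(\sigma,\tau)|F_s|$, where $|F_s|$ is the variation measure and $\|M_s(\sigma,\tau)\|=1$. With $\Lambda$ acting on each component,
$$
(\dot U_s,\dot V_s)(v)=2\int\Lambda(v-\sigma)\,\mathcal O\big(iM_sx_s(\tau),-i\overline M_sy_s(\tau)\big)\,|F_s|(d\sigma\times d\tau).
$$
By Minkowski's inequality and (6.1), the plane curve $\zeta_s:=(\|U_s\|_\infty,\|V_s\|_\infty)$ satisfies $|\dot\zeta_s|\le2\ell\|F_s\||\zeta_s|$. This curve avoids the origin and joins the two coordinate axes. Therefore,
$$
\frac\pi2\le\int_0^t\frac{|\dot\zeta_s|}{|\zeta_s|}\,ds\le2\ell\int_0^t\|F_s\|\,ds,
$$
which contradicts (ii).

For (iii), define functions on $[0,t]$ by
$$
(u,v)(s):=(CU_s(s),CV_s(s)),\qquad (\tilde u,\tilde v)(s):=\mathcal O\big(iM_sCx_s(s),-i\overline M_sCy_s(s)\big).
$$
Then $\dot U_s(\tau)=2\Lambda(\tau-s)C^{\rm T}\tilde u(s)$, and likewise for $V_s$ and $\tilde v$. Integrating forwards from $U_0=0$ and backwards from $V_t=0$ gives $u=K\tilde u$ and $v=K^*\tilde v$. Here, $K$ is the causal convolution with $2Ce^{\tau A}\Theta C^{\rm T}$ on $L^2[0,t]$, so that $\|K\|\le\kappa$. By (6.1),
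$$
\|\tilde u\|^2+\|\tilde v\|^2\le\|u\|^2+\|v\|^2\le\kappa^2(\|\tilde u\|^2+\|\tilde v\|^2).
$$
Hence $\tilde u=\tilde v=0$. Both $U_s$ and $V_s$ are then constant in $s$, and therefore zero, which is impossible. ∎

The Banach algebra bound of [14] gives (ii) with $1/2$ in place of $\pi/4$. The value $\pi/4$ corresponds to the Hilbert space constant of [15, 16], although it is obtained here for the total variation norm.

## 7 Breakdown for a stable parametric amplifier

Let $n=m=2$, $X=(q,p)^{\rm T}$ and $\Theta=\frac12J$. For $\frac12<\beta<1$, consider the degenerate parametric amplifier and the constant weight given by
$$
A=-\begin{bmatrix}1+\beta&0\\0&1-\beta\end{bmatrix},\qquad B=I,\qquad \Pi=\beta\begin{bmatrix}1&0\\0&-1\end{bmatrix}. \tag{7.1}
$$
This system is stable and satisfies (2.1). Its nominal initial state is the ground state of $q^2+p^2$.

**Theorem 7.1.** *For (7.1), the driver is admissible on every bounded interval, and $E_t(\Omega)=1$ for all $t$. A time $t$ is singular if and only if*
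$$
t\ge t_*:=\frac2\nu\arctan\frac1\nu,\qquad \nu:=\sqrt{2\beta-1}. \tag{7.2}
$$
*For every such $t$, the graph of $R(t)$ is dense, and the equation $e^{4i\Lambda N}=T_t$ has no solution $N\in\mathcal R_2$. Neither the constant $\pi/4$ in Theorem 6.1(ii) nor the constant $1$ in the gain condition of Theorem 6.1(iii) can be increased.*

*Proof.* In terms of $a:=(q+ip)/\sqrt2$ and the annihilation process $w:=(W_1+iW_2)/2$,
$$
da=-(a+\beta a^\dagger)dt+\sqrt2\,dw,\qquad \phi_{F_t}=\beta(a^2+a^{\dagger2}),\qquad L_{F_t}a(t)=-2\beta a(t)^\dagger.
$$
The future increments of $w$ commute with the past system variables, so $\mathcal S_t$ leaves them fixed. Hence $b(t):=\mathcal S_t^{-1}a(t)$ satisfies
$$
db=\mathcal S_t^{-1}(\beta a^\dagger-a-\beta a^\dagger)dt+\sqrt2\,dw=-b\,dt+\sqrt2\,dw,\qquad b(0)=a(0).
$$
It follows that $b(t)\in\mathcal K_+$ and $[b(s),b(\tau)^\dagger]=e^{-|s-\tau|}$.

By (3.3), $\mathcal S_t^{-1}a(t)^\dagger=\mathcal T_t^{-1}b(t)^\dagger$. Write $\operatorname{ad}_Z:=[Z,\cdot]$, regarded as an operator on $\mathcal K$. Since $\mathcal S_t$ and $\mathcal T_t$ preserve commutators,
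$$
\dot{\mathcal T}_t=\mathcal T_t\mathcal S_t^{-1}L_{F_t}\mathcal S_t=\beta\big(\mathcal T_t\operatorname{ad}_{b(t)^2}+\operatorname{ad}_{b(t)^{\dagger2}}\mathcal T_t\big).
$$
The operators $\operatorname{ad}_{b(s)^2}$ map $\mathcal K$ into $\mathcal K_+$ and vanish on $\mathcal K_+$, so their pairwise products are zero. The same is true of the products of the operators $\operatorname{ad}_{b(s)^{\dagger2}}$. The solution is therefore
$$
\mathcal T_t=(I+\operatorname{ad}_{\Phi^\dagger})(I+\operatorname{ad}_\Phi),\qquad \Phi:=\beta\int_0^tb(s)^2ds. \tag{7.3}
$$
In particular, $P_t=I$, and Lemma 4.1 gives the first assertion.

We now use the eigenbasis of the kernel $e^{-|s-\tau|}$ on $[0,t]$ (see [22] for its use with one-mode OQHOs). Its real orthonormal eigenfunctions satisfy $f_k''=-\omega_k^2f_k$ with $f_k'(0)=f_k(0)$ and $f_k'(t)=-f_k(t)$. The eigenvalues are simple and are given by
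$$
\mu_k=\frac2{1+\omega_k^2},\qquad \omega_kt=2\arctan\frac1{\omega_k}+(k-1)\pi,\qquad k\ge1.
$$
The operators $b_k:=\mu_k^{-1/2}\int_0^tf_k(s)b(s)ds$ are orthonormal in $\mathcal K_+$, and $\Phi=\sum_ky_kb_k^2$ with $y_k:=\beta\mu_k$. By (7.3), $\mathcal T_t$ acts on the span of $b_k,b_k^\dagger$ as
$$
\begin{bmatrix}1&2y_k\\-2y_k&1-4y_k^2\end{bmatrix}, \tag{7.4}
$$
and as the identity on the orthogonal complement of these planes. The matrix (7.4) has determinant $1$ and trace $2-4y_k^2$. Thus $t$ is singular exactly when $y_1\ge1$. This means $\omega_1\le\nu$, which is equivalent to (7.2). Density of the graph follows from Theorem 5.1.

The nonexistence of $N$ is a variant of the classical multiplicity obstruction to real logarithms [23]. The blocks (7.4) are not scalar and have distinct traces. Hence a negative eigenvalue $-\lambda$ of $T_t$ has a one-dimensional eigenspace. If $e^{4i\Lambda N}=T_t$, then $4i\Lambda N$ acts on this eigenspace by a number $z$ with $e^z=-\lambda$, so $z$ is not real. For $N\in\mathcal R_2$, the compact operator $L_N=\mathcal JL_N^*\mathcal J$ has the eigenvalue $\bar z$ along with $z$, and so does $4i\Lambda N$. This produces a second, independent eigenfunction of $T_t$ for $-\lambda$, a contradiction.

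Finally, $\ell=\frac12$ and $\|F_s\|=\beta$, and the driver has the form in Theorem 6.1(iii) with $C=\sqrt\beta I$. Hence
$$
\ell\int_0^{t_*}\|F_s\|ds=\frac\beta\nu\arctan\frac1\nu\longrightarrow\frac\pi4\quad(\beta\uparrow1),\qquad \kappa=\frac\beta{1-\beta}\longrightarrow1\quad(\beta\downarrow\tfrac12),
$$
which proves that both constants are optimal. ∎

For example, $\beta=2/3$ gives $t_*=2\pi/\sqrt3$. The nominal cost is constant and gives no indication of the breakdown.

The vectors in $\mathfrak D$ may contain excitations of the input field. With one more mode, the breakdown is visible even when the fields are kept in the vacuum state, as they are in [5].

**Proposition 7.2.** *There are a stable two-mode OQHO and a constant real weight with $E_t(\Omega)=1$ for all $t$ and with the following property. For every sufficiently large $t$, there are unit vectors $u_k\in\mathfrak D$, each a product of an initial system state and the field vacuum, such that $u_k\to\Omega$ and $E_t(u_k)\to0$.*

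*Proof.* Take $0<\varepsilon<2\beta-1$ and a cavity $dc=-\varepsilon c\,dt+\sqrt{2\varepsilon}\,dw$, nominally in its ground state. Drive the amplifier (7.1) by the cavity output $d\tilde w=\sqrt{2\varepsilon}\,c\,dt-dw$, and keep the same running cost. The cascade is a stable OQHO.

The process $\tilde w$ takes values in $\mathcal K_+$, has the same commutation relations as $w$, and commutes with $a(0)$ and $a(0)^\dagger$. Hence (7.3) remains valid, and $E_t(\Omega)=1$. The form $\langle e^\Phi u,e^\Phi v\rangle$ is defined on $\mathfrak D$ by finite series and satisfies (5.2). Since (5.2) determines the form whenever $P$ is invertible, $E_t(u)=\|e^\Phi u\|^2$.

Let $\mathfrak D_c$ consist of the polynomials in $c(0)^\dagger$ applied to $\Omega$. Since
$$
\varrho(s):=[b(s),c(0)^\dagger]=2\sqrt\varepsilon\,\frac{e^{-\varepsilon s}-e^{-s}}{1-\varepsilon},
$$
the operator $\Phi$ acts on $\mathfrak D_c$ as $yc(0)^2$, where $y=\beta\int_0^t\varrho(s)^2ds$. As $t\to\infty$, we have $y\to2\beta/(1+\varepsilon)>1$.

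For $y\ge1$, the operator $e^{yc(0)^2}$ on $\mathfrak D$ has a dense graph. This follows from (7.4) and Theorem 5.1(b), applied to the running cost $2yc(0)^2$ on $[0,1]$. The orthogonal projection onto the closure of $\mathfrak D_c$ maps $\mathfrak D$ into $\mathfrak D_c$ and commutes with this operator. Hence there are $u_k\in\mathfrak D_c$ with $u_k\to\Omega$ and $e^\Phi u_k\to0$. It remains to normalise them. ∎

## 8 Constant weighting matrices

The counterexample can be adapted to any indefinite weight.

**Theorem 8.1.** *Fix $\Theta$ and a real symmetric matrix $\Pi$, used as a constant weight. If $\Pi$ is positive or negative semi-definite, then all times are regular for every stable OQHO. If $\Pi$ is indefinite, then there are a stable OQHO with the given $\Theta$, a nominal state and a singular time $t$ such that the driver is admissible on $[0,t]$.*

*Proof.* The first assertion follows from Theorem 6.1(i).

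Let $\Pi$ be indefinite. The planes in $\mathbb R^n$ on which it is indefinite form a nonempty open set. We can therefore choose one on which the symplectic form $\Theta^{-1}$ is nondegenerate. A real change of variables then splits $X$ into a canonical pair $X'$ and further canonical pairs $X''$ commuting with it, such that the $X'$ block of $\Pi$ is a positive multiple of $\operatorname{diag}(1,-1)$. After rescaling time, this multiple is $\beta=3/4$.

Let $X'$ evolve as the amplifier (7.1). Let $dX''=-\gamma X''dt+\sqrt\gamma\,dW''$, with separate input fields. Take the ground state as the nominal initial state, and fix $t>t_*$.

On $L^2([0,t],\mathbb C^n)$, let $V$ be the causal convolution with $\Lambda$, and let $\mathcal Xf:=\int_0^tX(s)^{\rm T}f(s)ds\in\mathcal K$. As a map into this $L^2$ space, $\iota=-\mathcal X^*\mathcal J$. By (3.3), the function $z(s):=[X(s),\mathcal S_s\xi]$ satisfies $z=\iota\xi+2iV\Pi z$. Hence
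$$
\mathcal S_s=I+\mathcal X\chi_{[0,s]}\Pi(I-2iV\Pi)^{-1}\iota,\qquad0\le s\le t,
$$
where $\chi_{[0,s]}$ is multiplication by the indicator of $[0,s]$.

The Gram kernel of $X''$ in $\mathcal K$ is $e^{-\gamma|s-\tau|}I$. Thus the $X''$ parts of $\mathcal X$ and $\iota$ have norms $O(\gamma^{-1/2})$, and that of $V$ has norm $O(\gamma^{-1})$. As $\gamma\to\infty$, the operator $\mathcal T_s$ therefore converges in norm to that of the amplifier, extended by the identity, uniformly over $s\le t$.

For large $\gamma$, it follows that $P_s>0$ on $[0,t]$, which is admissibility. By (5.1) and (7.4), the limit of $\langle b_1^\dagger,\Delta(1)b_1^\dagger\rangle$ is $2-2y_1^2<0$. Hence $\Delta(1)$ is not positive for large $\gamma$. By Step 1 in the proof of Theorem 5.1, $t$ is singular. ∎

For semi-definite weights, $N_t$ thus exists at all times. However, the derivation in [5] reaches it through an evolution equation for $G_t$, and this intermediate step can fail even for a positive definite weight. The mechanism is a collision of eigenvalues on the negative axis, which is familiar from the Magnus expansion [15].

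**Proposition 8.2.** *There are a stable two-mode OQHO and a constant weight $\Pi>0$ for which no family $G_t\in\mathcal C_4$, continuous in total variation on $[0,3\pi/2]$, satisfies $G_0=0$ and $e^{4i\Lambda G_t}=S_t$.*

*Proof.* Let the annihilation operators $a=(a_1,a_2)^{\rm T}$ satisfy $da=(J-\gamma I)a\,dt+\sqrt{2\gamma}\,dw$, where $J$ is of order two and $w$ consists of two annihilation processes. Take the ground state as nominal, and the running cost $3(q_1^2+p_1^2)+q_2^2+p_2^2$. Then $\mathcal S_t$ is real with respect to the conjugation of $\mathcal K$ which fixes $a_j(0)$, $w_j(s)$ and their adjoints.

As $\gamma\to0$, the operator $\mathcal S_t$ converges in norm, uniformly on $[0,3\pi/2]$, to $M_t\oplus M_t^{-\rm T}\oplus I$. With $Z:=\operatorname{diag}(1,-1)$,
$$
M_t=e^{-tJ}e^{t(J-Z-2I)}=e^{-2t}e^{-tJ}\big(I+t(J-Z)\big).
$$
For $t>0$, this matrix is a strict contraction and is not scalar. Hence all negative eigenvalues of the limit have geometric multiplicity one. Also, $\det M_t=e^{-4t}$ and $\operatorname{Tr}M_t=2e^{-2t}(\cos t+t\sin t)$, so $M_{3\pi/2}$ has two simple negative eigenvalues.

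Simple real eigenvalues remain real under small real perturbations, and geometric multiplicities are upper semicontinuous. By compactness, for small $\gamma>0$ there is therefore a first time $t_0\le3\pi/2$ at which $\mathcal S_{t_0}$ has a negative eigenvalue, and its eigenspace is one-dimensional.

Suppose that $G_t$ exists. Since $B$ is invertible, $\iota$ is injective, and hence $e^{L_{G_t}}=\mathcal S_t$. For $t<t_0$, the spectrum of $L_{G_t}$ moves continuously from $\{0\}$ and cannot meet the lines $\operatorname{Im}z=\pm\pi$. Thus $L_{G_t}$ is the principal logarithm of $\mathcal S_t$, which is real. By continuity, $L_{G_{t_0}}$ is real as well. It acts on the above eigenspace by a real number, whose exponential cannot be negative. ∎

## 9 Conclusion

For stable OQHOs whose TOE-based cost stays finite in a pure Gaussian nominal state, the representation of this cost as a QEF holds exactly when the kernel $T_t$ has no negative eigenvalue. At the remaining times, the cost majorises no nonzero positive observable, so no modification of the QEF can restore the identity.

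Breakdown is excluded by semi-definiteness of the real part of the driver, by the total variation bound with the constant $\pi/4$, and by the small-gain condition. One family of amplifiers shows that both numerical thresholds are optimal, and the semi-definite weights are the only constant real weights which exclude breakdown for every stable system. Theorem 5.1 makes no assertion once the nominal cost has diverged.

## References

[1] R. L. Hudson and K. R. Parthasarathy, Quantum Ito's formula and stochastic evolutions, *Comm. Math. Phys.* 93 (1984), 301–323.

[2] M. R. James, Risk-sensitive optimal control of quantum systems, *Phys. Rev. A* 69 (2004), 032108.

[3] I. G. Vladimirov, I. R. Petersen and M. R. James, Multi-point Gaussian states, quadratic-exponential cost functionals, and large deviations estimates for linear quantum stochastic systems, arXiv:1707.09302.

[4] I. G. Vladimirov, I. R. Petersen and M. R. James, Risk-sensitive performance criteria and robustness of quantum systems with a relative entropy description of state uncertainty, arXiv:1802.00250.

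[5] I. G. Vladimirov, I. R. Petersen and M. R. James, Lie-algebraic connections between two classes of risk-sensitive performance criteria for linear quantum stochastic systems, arXiv:1903.00710.

[6] I. G. Vladimirov, I. R. Petersen and M. R. James, Parametric randomization, complex symplectic factorizations, and quadratic-exponential functionals for Gaussian quantum states, arXiv:1809.06842.

[7] I. G. Vladimirov, I. R. Petersen and M. R. James, Quadratic-exponential functionals of Gaussian quantum processes, arXiv:2103.09279.

[8] I. G. Vladimirov and I. R. Petersen, State-space computation of quadratic-exponential functional rates for linear quantum stochastic systems, arXiv:2201.10492.

[9] R. Howe, The oscillator semigroup, *Proc. Sympos. Pure Math.* 48 (1988), 61–132.

[10] L. Hörmander, Symplectic classification of quadratic forms, and general Mehler formulas, *Math. Z.* 219 (1995), 413–449.

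[11] P. Alphonse and J. Bernier, Polar decomposition of semigroups generated by non-selfadjoint quadratic differential operators and regularizing effects, arXiv:1909.03662.

[12] G. Giacchi, L. Rodino and D. Tramontana, The metaplectic semigroup and its applications to time-frequency analysis and evolution operators, arXiv:2601.22252.

[13] A. Aleman and J. Viola, On weak and strong solution operators for evolution equations coming from quadratic operators, arXiv:1409.1262.

[14] G. Lakos, Convergence estimates for the Magnus expansion I. Banach algebras, arXiv:1709.01791.

[15] P. C. Moan and J. Niesen, Convergence of the Magnus series, arXiv:math/0609198.

[16] F. Casas, Sufficient conditions for the convergence of the Magnus expansion, arXiv:0711.2381.

[17] M. Cowling and J. F. Price, Generalisations of Heisenberg's inequality, *Lecture Notes in Math.* 992 (1983), 443–449.

[18] E. Cordero, G. Giacchi and E. Malinnikova, Hardy's uncertainty principle for Schrödinger equations with quadratic Hamiltonians, arXiv:2410.13818.

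[19] E. Cordero, G. Giacchi and E. Malinnikova, Hardy's uncertainty principle for the oscillator semigroup, with applications to quadratic evolutions, arXiv:2611.35231.

[20] F. A. Berezin, *The Method of Second Quantization*, Academic Press, 1966.

[21] M. Reed and B. Simon, *Methods of Modern Mathematical Physics II: Fourier Analysis, Self-Adjointness*, Academic Press, 1975.

[22] I. G. Vladimirov, M. R. James and I. R. Petersen, A Karhunen-Loeve expansion for one-mode open quantum harmonic oscillators using the eigenbasis of the two-point commutator kernel, arXiv:1909.07377.

[23] W. J. Culver, On the existence and uniqueness of the real logarithm of a matrix, *Proc. Amer. Math. Soc.* 17 (1966), 1146–1151.
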